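\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Schatten-family methods with optimal dependence\\ on curvature and noise covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Schattor methods of Ma, Zhang and He reach $\eps$-stationarity in Schatten-$p$ geometry with $\cO(L\Delta\eps^{-2}+L\Delta\sigma^2\eps^{-4})$ stochastic gradients. Under the same assumptions, we replace $L$ in the second term by the lower curvature $\rho\le L$ of the objective, and in the first term by $L^{p/(p+2)}\rho^{2/(p+2)}$, up to a lower-order term. The method needs to know neither $\rho$ nor the matrix that bounds the noise covariance. When no single matrix bounds the covariance at all points, the coefficient of the second term becomes $L^{(p-2)/(p+2)}\rho^{4/(p+2)}$ for $p>2$. We prove that all three coefficients are optimal among randomized algorithms. The upper bounds are dimension-free and hold for every mixed norm in the multi-block Schattor family.
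\end{abstract}

\section{Introduction}

Matrix optimizers such as Muon \cite{muon} have made non-Euclidean geometry central to the theory of neural network training. Ma, Zhang and He \cite{schattor} place SGD and Muon in one family, Schattor, indexed by conjugate exponents $p\in[2,\infty]$ and $q\in[1,2]$. They study
\begin{equation}\label{pb}
\min_{X\in\R^{m\times n}}f(X),
\end{equation}
where $\nabla f$ is $L$-Lipschitz from the Schatten norm $S_p$ to $S_q$, the initial gap is at most $\Delta$, and the gradient noise has covariance at most $VV^T$, with $\|V\|_{S_q}\le\sigma$. With the best batch size, their main theorems give $\E\|\nabla f\|_{S_q}\le\eps$ after
\begin{equation}\label{old}
\cO\Big(\frac{L\Delta}{\eps^2}+\frac{L\Delta\sigma^2}{\eps^4}\Big)
\end{equation}
samples. The product of $L$ and the noise level also governs the tight bounds for Muon in \cite{hps,tyz,zl}. Appendix \ref{apx} discusses this literature.

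The constant $L$ bounds positive and negative curvature alike. Let $\rho\in[0,L]$ bound only the negative curvature:
\begin{equation}\label{rho}
f(Y)\ge f(X)+\langle\nabla f(X),Y-X\rangle-\frac\rho2\|Y-X\|_{S_p}^2\qquad\forall X,Y.
\end{equation}
This is not an extra hypothesis, since $\rho=L$ is always valid. For $p=2$, it is known that a small $\rho$ improves both terms of \eqref{old} \cite{az,cdhs18}, and we claim no novelty in that case. Our subject is $p>2$, where three obstacles appear.

\begin{enumerate}[leftmargin=.8cm]
\item[(i)] \textbf{No convexification.} The Euclidean arguments add a multiple of $\|X-X_0\|^2$ to make $f$ strongly convex. For $p>2$, the squared $S_p$-norm is not strongly convex, and the sum need not even be convex. We instead minimize $f$ approximately over balls, and shrink the radius by a randomized rule that does not use convexity.
\item[(ii)] \textbf{Two geometries.} Curvature is measured in $S_p$, whereas the noise averages out in a Euclidean norm determined by the unknown matrix $V$. We use one closed-form oracle that exploits the first geometry and learns the second.
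\item[(iii)] \textbf{State-dependent covariance.} Errors made at different points can lie in different rows, and then they cancel poorly in $S_q$. A common bound $VV^T$ limits this effect. We show that, for $p>2$, removing it changes the optimal complexity by a power of $L/\rho$.
\end{enumerate}

\noindent\textbf{Contributions.} Let $\eps^2\le L\Delta$, and put
\begin{equation}\label{kappa}
\bar\rho:=\max\{\rho,\eps^2/\Delta\},\qquad \kappa:=L/\bar\rho\ge1.
\end{equation}
\begin{itemize}[leftmargin=.6cm]
\item Under the assumptions of \cite{schattor}, we improve \eqref{old} to
\begin{equation}\label{new1}
\cO\Big(\frac{\bar\rho\Delta}{\eps^2}\,\kappa^{\frac p{p+2}}+\frac{\bar\rho\Delta\sigma^2}{\eps^4}+\frac{\sigma^2}{\eps^2}\log^3(2\kappa)\Big);
\end{equation}
see Theorem \ref{thm:up}. The order of this bound never exceeds \eqref{old}, and its $\eps^{-4}$ term is smaller by the factor $\kappa$. Corollary \ref{cor} gives the squared-gradient guarantee and removes the need to know $\rho$. It also improves the heavy-tailed bounds of \cite{hps,zl} in the same way.
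\item If the noise is only bounded at each point separately, at a level $\sigma_0$, then for $p>2$ the same method uses
\begin{equation}\label{new2}
\cO_p\Big(\frac{\bar\rho\Delta}{\eps^2}\,\kappa^{\frac p{p+2}}+\frac{\bar\rho\Delta\sigma_0^2}{\eps^4}\,\kappa^{\frac{p-2}{p+2}}\Big)
\end{equation}
samples.
\item Theorem \ref{thm:low} shows that both terms of \eqref{new2} and the first two terms of \eqref{new1} are necessary for all randomized algorithms. For example, take $p=\infty$ and a convex $f$. With a common covariance bound, order $\eps^{-2}\log^3(1/\eps)$ samples suffice. Without one, order $\eps^{-4}$ samples are needed.
\item Theorem \ref{thm:multi} proves \eqref{new1} and \eqref{new2} for all the mixed norms of \cite{schattor}, with no dependence on the number or sizes of the blocks.
\end{itemize}

\noindent\textbf{Organization.} Section \ref{sec:not} fixes notation, and Section \ref{sec:or} constructs the oracles. Section \ref{sec:single} presents the single-block method and the lower bounds, and Section \ref{sec:multi} treats several blocks. All proofs are in Section \ref{sec:pf}.

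\section{Notation and preliminaries}\label{sec:not}

We write $\|\cdot\|_{S_r}$ for the $\ell_r$-norm of the singular values, $\|\cdot\|_F=\|\cdot\|_{S_2}$, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The positive part $y_+$ of a vector is taken entrywise. At $p=\infty$, the exponents $\frac p{p+2}$ and $\frac{p-2}{p+2}$ equal $1$. Constants in $\cO(\cdot)$ are absolute, and those in $\cO_p(\cdot)$ depend only on $p$.

For one block, $\|\cdot\|:=\|\cdot\|_{S_p}$ and $\|\cdot\|_*:=\|\cdot\|_{S_q}$. On $\prod_{j=1}^J\R^{m_j\times n_j}$, the same symbols denote the dual pair
\begin{equation}\label{mixed}
\|X\|:=\big\|(\|[X]_j\|_{S_{p_j}})_j\big\|_\alpha,\qquad \|M\|_*:=\big\|(\|[M]_j\|_{S_{q_j}})_j\big\|_\beta ,
\end{equation}
where $\alpha,p_j\in[2,\infty]$ have conjugates $\beta,q_j$. In that setting we put $p:=\max\{\alpha,p_1,\dots,p_J\}$, whose conjugate is $q=\min\{\beta,q_1,\dots,q_J\}$. For a list $\cD=(D_1,\dots,D_t)$, we let $\|\cD\|_*$ be the dual norm of the horizontal concatenation $[D_1,\dots,D_t]$, formed block by block.

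For a differentiable $\varphi$, let $R_\varphi(Y,X):=\varphi(Y)-\varphi(X)-\langle\nabla\varphi(X),Y-X\rangle$. Expanding the definition gives
\begin{equation}\label{three}
R_\varphi(Y+D,X)=R_\varphi(Y+D,Y)+R_\varphi(Y,X)+\langle\nabla\varphi(Y)-\nabla\varphi(X),D\rangle.
\end{equation}
Finally, for $A\succeq0$ define $h(A):=(\Tr A^{q/2})^{1/q}$, so that $\|M\|_{S_q}=h(MM^T)$. We write $h_j$ for this function with exponent $q_j$.

\section{Oracles}\label{sec:or}

The ball oracle of \cite{schattor} returns a negative subgradient of the dual norm. Here we smooth that norm using a list $\cD$ of observed noise differences and a parameter $\mu>0$. The oracle returns $-\nabla U_\cD(M)$, where $U_\cD$ is the resulting potential.

\subsection{Single-block oracle}

For $C\succ0$, let $H_C(M):=h(MM^T+C)=\|[M,C^{1/2}]\|_{S_q}$. Define
\begin{equation}\label{U1}
U_\cD(M):=H_C(M)-3h(C),\qquad C:=\mu^2m^{-2/q}I+\sum_{D\in\cD}DD^T.
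\end{equation}
Then
\[
\nabla U_\cD(M)=H_C(M)^{1-q}\,(MM^T+C)^{q/2-1}M.
\]
Thus the oracle keeps the first $n$ columns of the Schattor ball oracle at $[M,C^{1/2}]$. For $q=1$, this smoothing is due to Jiang, Mhammedi, Mohri and Mokhtari \cite{jmmm}.

The analysis uses only the following three properties, which are proved in Section \ref{pf:or}.

\begin{lemma}\label{lem:or1}
For all $\cD$, $M$ and $D$, the potential \eqref{U1} satisfies:
\begin{enumerate}[leftmargin=1.1cm]
\item[\rm(P1)] $U_\cD$ is convex and continuously differentiable, $\|\nabla U_\cD\|\le1$, $U_\emptyset(0)\le0$, and $U_\cD(M)\ge\|M\|_*-6\mu-6\|\cD\|_*$.
\item[\rm(P2)] $U_{(\cD,D)}(M+D)\le U_\cD(M)+\langle\nabla U_\cD(M),D\rangle$, where $(\cD,D)$ is the list with $D$ appended.
\item[\rm(P3)] $R_{U_\cD}(M+D,M)\le\frac4q\,\mu^{1-q}\|D\|_*^q$.
\end{enumerate}
\end{lemma}

Property (P2) absorbs the noise without knowledge of $V$, and (P3) yields acceleration.

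\subsection{Multi-block oracle}

For mixed norms, we apply the construction first within each block and then across blocks. Let $\mu':=\mu J^{-1/\beta}$. Let $y_j(M)$ be the potential \eqref{U1} of block $j$, formed with $q_j$, $\mu'$ and the $j$th blocks of $\cD$, and evaluated at $[M]_j$. Set
\begin{equation}\label{U2}
\begin{gathered}
U_\cD(M):=\Gamma_c\big(y(M)_+\big)-3\Gamma_c(0),\\
\Gamma_c(y):=\Big(\sum_j(y_j^2+c_j)^{\beta/2}\Big)^{1/\beta},\qquad c_j:=\mu'^2+\sum_{D\in\cD}\|[D]_j\|_{S_{q_j}}^2 .
\end{gathered}
\end{equation}
The resulting oracle multiplies the $j$th single-block direction by
\begin{equation}\label{wj}
w_j=(y_j)_+\big((y_j)_+^2+c_j\big)^{\beta/2-1}\,\Gamma_c(y_+)^{1-\beta}.
\end{equation}
The next lemma shows that the composition preserves all three properties. Its proof is also in Section \ref{pf:or}.

\begin{lemma}\label{lem:or2}
The potential \eqref{U2} satisfies {\rm(P1)--(P3)} for the norms \eqref{mixed}.
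\end{lemma}

\section{$S_p$-$S_q$ methods for single-block problems}\label{sec:single}

We access \eqref{pb} through stochastic gradients $G(X;\xi)$, with a fresh independent sample $\xi$ at every call.

\begin{assumption}\label{asp}
\begin{enumerate}[leftmargin=.8cm]
\item[(a)] $f(X_0)-\inf f\le\Delta$.
\item[(b)] $\|\nabla f(Y)-\nabla f(X)\|_*\le L\|Y-X\|$ and $R_f(Y,X)\ge-\frac\rho2\|Y-X\|^2$ for all $X,Y$, where $0\le\rho\le L$.
\item[(c)] $G$ is unbiased, and at every $X$ the mean $\bar G$ of any number $B$ of samples satisfies $\E\|\bar G-\nabla f(X)\|_*^2\le\sigma_0^2/B$.
\end{enumerate}
\end{assumption}

For \eqref{new1} we also use the noise condition of \cite{schattor}: there is one matrix $V$ such that
\begin{equation}\label{cov}
\|V\|_{S_q}\le\sigma,\qquad \E\big[(G(X;\xi)-\nabla f(X))(G(X;\xi)-\nabla f(X))^T\big]\preceq VV^T\quad\forall X.
\end{equation}

\begin{remark}\label{rem:noise}
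The function $h^2$ is monotone and concave (Lemma \ref{lem:h}). By Jensen's inequality, \eqref{cov} therefore implies the bound in (c) with $\sigma_0=\sigma$, even if $V$ depends on $X$. Thus every problem covered by \cite{schattor} satisfies Assumption \ref{asp}. We take $\sigma_0\le\sigma$ when \eqref{cov} holds, and set $\sigma=\infty$ when it is not assumed.
\end{remark}

\subsection{An accelerated ball step}

Algorithm \ref{alg:ball} approximately minimizes $f$ over a ball. It draws two mini-batches at each point. The first selects the direction, the second updates the momentum, and their difference updates the oracle. Only the matrix $C$ in \eqref{U1} has to be stored, not the list.

\begin{algorithm}[ht]
\caption{Ball step from $X$ with radius $r$ and parameters $(\mu,T,B)$}\label{alg:ball}
\begin{algorithmic}
\State Set $M_0=W_0=0$ and $\cD_0=\emptyset$. Write $U_t:=U_{\cD_t}$, $a_t:=\frac{2t}{T(T+1)}$, $\theta_t:=\frac2{t+1}$.
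\For{$t=1,\dots,T$}
\State $\hat Z_t=-\nabla U_{t-1}(M_{t-1})$,\quad $Y_t=(1-\theta_t)W_{t-1}+\theta_t\hat Z_t$.
\State Draw independent mini-batch means $\bar G_t,\bar G_t'$ of size $B$ at $X+rY_t$.
\State $Z_t=-\nabla U_{t-1}(M_{t-1}+a_t\bar G_t)$,\quad $W_t=(1-\theta_t)W_{t-1}+\theta_tZ_t$.
\State $M_t=M_{t-1}+a_t\bar G_t'$,\quad $D_t=a_t(\bar G_t'-\bar G_t)$,\quad $\cD_t=(\cD_{t-1},D_t)$.
\EndFor
\State \textbf{Output:} $X^+=X+rW_T$.
\end{algorithmic}
\end{algorithm}

The next two lemmas bound the error of a ball step and the noise term in that error. They are proved in Section \ref{pf:up}.

\begin{lemma}\label{lem:ball}
Suppose that Assumption \ref{asp}(b) holds, $G$ is unbiased, and $\mu T^{1+2/p}\ge16Lr$. Then $\|X^+-X\|\le r$ and
\[
\E f(X^+)\le\min_{\|Y-X\|\le r}f(Y)+r\big(3\rho r+8\mu+6\,\E\|\cD_T\|_*\big).
\]
\end{lemma}

\begin{lemma}\label{lem:noise}
Under Assumption \ref{asp}(c), $\E\|\cD_T\|_*\le4\sigma(T)/\sqrt{TB}$, where $\sigma(T):=\min\{\sigma,\ \sigma_0T^{1/2-1/p}\}$.
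\end{lemma}

By an \emph{$(r,\delta)$-step} we mean Algorithm \ref{alg:ball} with
\begin{equation}\label{par}
\mu=\frac\delta{16},\qquad T=\Big\lceil\Big(\frac{256Lr}\delta\Big)^{\frac p{p+2}}\Big\rceil,\qquad B=\max\Big\{1,\Big\lceil\frac{48^2\sigma(T)^2}{\delta^2T}\Big\rceil\Big\}.
\end{equation}
It uses $\cO(T+\sigma(T)^2/\delta^2)$ samples, and the two lemmas give
\begin{equation}\label{step}
\E f(X^+)\le\min_{\|Y-X\|\le r}f(Y)+r(3\rho r+\delta).
\end{equation}

\subsection{A method with random radius halving}

By \eqref{step}, we can afford steps of length about $\eps/\rho$, rather than the usual $\eps/L$. However, a point where long steps make little progress can still have a large gradient. Algorithm \ref{alg:main} therefore passes through all the intermediate radii, taking at most one step at each.

\begin{algorithm}[ht]
\caption{Ball steps with random radius halving}\label{alg:main}
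\begin{algorithmic}
\State \textbf{Input:} $X_0$, accuracy $\eps\in(0,\sqrt{L\Delta}\,]$, integer $1\le N\le\lceil81L\Delta/\eps^2\rceil$.
\State Set $\delta=\eps/9$, $r_k=2^{-k}\Delta/(N\delta)$, $\ell=\lceil\log_2(Lr_0/\delta)\rceil$, $\delta_k=\delta\big[(k+1)^{-2}+(\ell+1)^{-1}\big]$.
\State Draw $I$ uniformly from $\{0,\dots,N-1\}$ and take $I$ successive $(r_0,\delta_0)$-steps from $X_0$.
\For{$k=1,\dots,\ell$}
\State With probability $1/2$, take one $(r_k,\delta_k)$-step. Otherwise stay.
\EndFor
\State \textbf{Output:} the current point $\hat X$.
\end{algorithmic}
\end{algorithm}

Our main upper bound and its corollary are as follows. See Section \ref{pf:up} for the proofs.

\begin{theorem}\label{thm:up}
Suppose that Assumption \ref{asp} holds and $0<\eps^2\le L\Delta$. Let $\bar\rho,\kappa$ be as in \eqref{kappa}, and let $N_*:=\lceil81\bar\rho\Delta/\eps^2\rceil$. If $N\ge N_*$, then Algorithm \ref{alg:main} returns $\hat X$ with
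\[
\E\|\nabla f(\hat X)\|_*\le\eps .
\]
For $N=N_*$, it queries $\cO(\bar\rho\Delta\eps^{-2}\kappa^{p/(p+2)})$ points. Its number of samples is bounded by \eqref{new1} if \eqref{cov} holds, and by \eqref{new2} if $p>2$.
\end{theorem}

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:up}, the following hold.
\begin{enumerate}[leftmargin=.8cm]
\item[(a)] The same sample bounds suffice for $\E\|\nabla f(\hat X)\|_*^2\le\eps^2$.
\item[(b)] The guarantee in (a) can be attained without knowing $\rho$, with the sample bounds holding in expectation.
\item[(c)] Let $p=\infty$, and replace the variance bounds by $\E\|G(X;\xi)-\nabla f(X)\|_{S_1}^\gamma\le\sigma_1^\gamma$ for some $\gamma\in(1,2]$. Then $\E\|\nabla f(\hat X)\|_{S_1}\le\eps$ is attained with
\[
\cO\Big(\frac{L\Delta}{\eps^2}+m\Big(\frac{432\,\sigma_1}{\eps}\Big)^{\frac\gamma{\gamma-1}}\Big[\frac{\bar\rho\Delta}{\eps^2}+(2+\log_2\kappa)^{\frac{2\gamma-1}{\gamma-1}}\Big]\Big)
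\]
samples.
\end{enumerate}
\end{corollary}

Part (b) needs only $L$, $\Delta$, $\sigma$ and $\eps$, so it uses no problem constants beyond those in \cite{schattor}. The bounds of \cite{hps,zl} have $L\Delta/\eps^2$ in place of the bracket in (c).

\subsection{Lower bounds}\label{sec:low}

We now consider arbitrary randomized algorithms that access $f$ through at most $K$ adaptive calls to $G$. The following theorem is proved in Section \ref{pf:low}.

\begin{theorem}\label{thm:low}
For each $p\in[2,\infty]$ there is $c_p>0$ with the following property. Let $0\le\rho\le L$, $0\le\sigma<\infty$ and $0<\eps^2\le c_pL\Delta$. In either case below, there are $m,n$ such that every algorithm with $K$ calls has $\E\|\nabla f(\hat X)\|_{S_q}>\eps$ on some instance that satisfies Assumption \ref{asp} with $X_0=0$ and $\sigma_0=\sigma$.
\begin{enumerate}[leftmargin=.8cm]
\item[(a)] $K\le c_p\frac{\bar\rho\Delta}{\eps^2}\big(\kappa^{\frac p{p+2}}+\frac{\sigma^2}{\eps^2}\big)$. Here the instance also satisfies \eqref{cov}.
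\item[(b)] $K\le c_p\frac{\bar\rho\Delta}{\eps^2}\big(\kappa^{\frac p{p+2}}+\frac{\sigma^2}{\eps^2}\kappa^{\frac{p-2}{p+2}}\big)$. Here the instance satisfies \eqref{cov} with $V$ allowed to depend on $X$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $p>2$, \eqref{new2} is therefore the dimension-free minimax complexity for every $\rho\in[0,L]$. The same is true of \eqref{new1} whenever $\bar\rho\Delta/\eps^2\ge\log^3(2\kappa)$, which holds for each fixed $\rho>0$ once $\eps$ is small. We do not claim that the logarithmic term is sharp. At $\rho=L$, part (a) shows that no bound in terms of $L,\Delta,\sigma,\eps$ alone can improve on \eqref{old}.
\end{remark}

\section{Multi-block coupling via mixed norms}\label{sec:multi}

The mixed norms of \cite{schattor} carry block weights $L_j^{1/2}$. The change of variables $[X]_j\mapsto L_j^{1/2}[X]_j$ turns them into \eqref{mixed}. The multi-block assumptions of \cite{schattor} then give Assumption \ref{asp}(a,b) with $L=1$, an unbiased $G$, and the block-wise version of \eqref{cov}:
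\begin{equation}\label{covm}
\big\|(\|V_j\|_{S_{q_j}})_j\big\|_\beta\le\sigma,\qquad \E\big[[G(X;\xi)-\nabla f(X)]_j[G(X;\xi)-\nabla f(X)]_j^T\big]\preceq V_jV_j^T\quad\forall X,j.
\end{equation}
Here $\sigma$ is their parameter $\sigma_{\mathbf v,\mathbf q,1}$. The following theorem improves their Theorems 3 and 4. It is proved in Section \ref{pf:multi}.

\begin{theorem}\label{thm:multi}
Use the norms \eqref{mixed}, the exponent $p=\max\{\alpha,p_1,\dots,p_J\}$ and the oracle \eqref{U2}. Then \eqref{covm} implies the bound in Assumption \ref{asp}(c) with $\sigma_0=\sigma$. Moreover, Theorem \ref{thm:up} and Corollary \ref{cor}(a,b) hold with \eqref{covm} in place of \eqref{cov}.
\end{theorem}

The method does not need the matrices $V_j$ or the division of the noise among the blocks.

\section{Proof of the main results}\label{sec:pf}

\subsection{Proof of the results in Section \ref{sec:or}}\label{pf:or}

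We use two standard facts \cite{bhatia}. For $0<a\le1$, the map $A\mapsto\Tr A^a$ is monotone and concave on positive semidefinite matrices. For $-1\le a\le0$, the map $A\mapsto A^a$ reverses the order of positive definite matrices.

\begin{lemma}\label{lem:h}
The function $h$ is monotone and concave, and $h^2$ is concave and superadditive. For $A,E\succeq0$, $C\succ0$ and $1\le s\le q$,
\begin{align}
h(A+C+E)-h(A+C)&\le h(C+E)-h(C),\label{h1}\\
h(A+E)^s&\le h(A)^s+h(E)^s.\label{h2}
\end{align}
Furthermore, for all $M,D$, with $C':=C+DD^T$,
\begin{align}
H_{C'}(M+D)-3h(C')&\le H_C(M)-3h(C)+\langle\nabla H_C(M),D\rangle,\label{h3}\\
R_{H_C}(M+D,M)&\le\tfrac2s\,H_C(M)^{1-s}\|D\|_{S_q}^s.\label{h4}
\end{align}
\end{lemma}

\begin{proof}
The function $h^2$ is monotone, positive away from $0$, positively homogeneous, and has convex superlevel sets. Hence it is superadditive and concave, and its square root is concave.

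On positive definite matrices, $\nabla(h^s)(A)=\frac s2h(A)^{s-q}A^{q/2-1}$ is order-reversing, since $s\le q$. Integrating in the direction $E$ gives
\[
h(A+C+E)^s-h(A+C)^s\le h(C+E)^s-h(C)^s.
\]
Taking $s=1$ gives \eqref{h1}, and letting $C\to0$ gives \eqref{h2}.

By convexity of $H_C$ and then concavity of $h$,
\begin{align*}
R_{H_C}(M+D,M)&\le H_C(M+D)+H_C(M-D)-2H_C(M)\\
&\le2\big[h(MM^T+C+DD^T)-h(MM^T+C)\big].
\end{align*}
By \eqref{h1}, the right side is at most $2[h(C')-h(C)]$, and also $H_{C'}(M+D)-H_C(M+D)\le h(C')-h(C)$. Adding these bounds gives \eqref{h3}. By \eqref{h2}, the right side is also at most $2[(H_C(M)^s+\|D\|_{S_q}^s)^{1/s}-H_C(M)]$. Concavity of $t\mapsto t^{1/s}$ then gives \eqref{h4}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:or1}}]
The function $H_C$ is convex, smooth and $1$-Lipschitz in $S_q$, and $H_C(M)\ge\max\{\|M\|_*,\mu\}$. Also $U_\emptyset(0)=-2\mu$, and $h(C)\le\mu+\|\cD\|_*$ by \eqref{h2} with $s=1$. This proves (P1). Property (P2) is \eqref{h3}, and (P3) follows from \eqref{h4} with $s=q$.
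\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:or2}}]
The function $\Gamma_c$ is $H_{\operatorname{diag}(c)}$ with exponent $\beta$, restricted to diagonal matrices. So Lemma \ref{lem:h} applies to it. Let $C_j$ be the matrix in \eqref{U1} for block $j$. Write $y=y(M)$, $\Gamma=\Gamma_c(y_+)\ge\mu$, $w=\nabla\Gamma_c(y_+)$ and $d_j=\|[D]_j\|_{S_{q_j}}$. Then $\nabla U_\cD(M)=\sum_jw_j\nabla y_j(M)$. Since $\Gamma_c$ is nondecreasing in the absolute value of each argument,
\begin{equation}\label{plus}
y'\le y+e\ \text{ entrywise}\quad\Longrightarrow\quad\Gamma_c(y'_+)\le\Gamma_c(y_++e)\quad\text{for every }c.
\end{equation}

\emph{(P1).} The map $y\mapsto\Gamma_c(y_+)$ is convex, nondecreasing, $C^1$ and $1$-Lipschitz in $\ell_\beta$. Hence $U_\cD$ is convex, $C^1$ and $1$-Lipschitz in $\|\cdot\|_*$. Again $U_\emptyset(0)=-2\mu$. Let $b:=\|(h_j(C_j))_j\|_\beta$, so that $b\le\mu+\|\cD\|_*$ by \eqref{h2}. We have $\Gamma\ge\|y_+\|_\beta\ge\|M\|_*-3b$. Superadditivity gives $c_j\le h_j(C_j)^2$, so $\Gamma_c(0)\le b$. Thus $U_\cD(M)\ge\|M\|_*-6b$.

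\emph{(P2).} Let $e_j=\langle\nabla y_j(M),D\rangle$, so that $|e_j|\le d_j$. By \eqref{h3}, the updated block potentials at $M+D$ are at most $y_j+e_j$. The updated value of $c_j$ is $c_j+d_j^2\ge c_j'':=c_j+e_j^2$. By \eqref{h1}, $\Gamma_c(\cdot)-3\Gamma_c(0)$ is nonincreasing in $c$. Using \eqref{plus} and then \eqref{h3}, we obtain
\[
U_{(\cD,D)}(M+D)\le\Gamma_{c''}(y_++e)-3\Gamma_{c''}(0)\le U_\cD(M)+\langle w,e\rangle .
\]

\emph{(P3).} Now let $e=y(M+D)-y$, so that again $|e_j|\le d_j$. We apply \eqref{plus} and \eqref{h4} to $\Gamma_c$, and then \eqref{h4} to each block, always with $s=q$. This gives
\[
R_{U_\cD}(M+D,M)\le\frac2q\,\Gamma^{1-q}\|D\|_*^q+\frac2q\sum_jw_j\,H_{C_j}([M]_j)^{1-q}d_j^q .
\]
By \eqref{wj}, $w_j=0$ if $y_j\le0$. Otherwise $w_j\le y_j^{\beta-1}\Gamma^{1-\beta}$ and $H_{C_j}([M]_j)\ge y_j$. By H\"older's inequality, the last sum is at most
\[
\Gamma^{1-\beta}\sum_{j:\,y_j>0}y_j^{\beta-q}d_j^q\le\Gamma^{1-q}\|D\|_*^q .
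\]
Since $\Gamma\ge\mu$, (P3) follows.
\end{proof}

\subsection{Proof of the upper bounds in Section \ref{sec:single}}\label{pf:up}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:ball}}]
By (P1), all of $\hat Z_t,Z_t,Y_t,W_t$ lie in the unit ball. Let $F(Z):=f(X+rZ)/r$, and let $W$ minimize $F$ over that ball. Put $v_t:=\|Z_t-\hat Z_t\|/4\le1/2$.

\emph{Step 1: linear terms.} Let $\tilde M_t=M_{t-1}+a_t\bar G_t$ and $b_t:=R_{U_{t-1}}(M_{t-1},\tilde M_t)\ge0$. Since $M_t=\tilde M_t+D_t$, (P2) gives
\[
U_t(M_t)\le U_{t-1}(\tilde M_t)-\langle Z_t,D_t\rangle=U_{t-1}(M_{t-1})-a_t\langle\bar G_t',Z_t\rangle-b_t.
\]
We sum over $t$ and use $-\langle M_T,W\rangle\le\|M_T\|_*$ together with (P1):
\begin{equation}\label{regret}
\sum_ta_t\langle\bar G_t',Z_t-W\rangle+\sum_tb_t\le6\mu+6\|\cD_T\|_* .
\end{equation}

\emph{Step 2: the terms $b_t$ pay for the upper curvature.} Suppose that $p<\infty$. Apply \eqref{three} to the convex function $U_{t-1}$ with $(Y,X)=(M_{t-1},\tilde M_t)$. By (P3), for every $D$,
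\[
b_t\ge\langle\hat Z_t-Z_t,D\rangle-\tfrac4q\mu^{1-q}\|D\|_*^q .
\]
Choosing $D$ aligned with $\hat Z_t-Z_t$, with $\|D\|_*=\mu v_t^{p-1}$, gives $b_t\ge\frac{4\mu}pv_t^p$. The weighted arithmetic--geometric mean inequality gives $v_t^2T^{2/p-1}\le\frac2pv_t^p+\frac1T$. Since $16Lr\le\mu T^{1+2/p}$,
\begin{equation}\label{pay}
\frac{32Lr\,v_t^2}{T^2}\le2\mu\,T^{2/p-1}v_t^2\le b_t+\frac{2\mu}T .
\end{equation}
For $p=\infty$, \eqref{pay} follows directly from $v_t\le1$ and $b_t\ge0$.

\emph{Step 3: function values.} We have
\[
W_t-Y_t=\theta_t(Z_t-\hat Z_t)=(1-\theta_t)(W_{t-1}-Y_t)+\theta_t(W-Y_t)+\theta_t(Z_t-W).
\]
Apply the upper curvature bound from $Y_t$ to $W_t$, and the lower bound from $Y_t$ to $W_{t-1}$ and to $W$. Since $\|W_{t-1}-Y_t\|\le2\theta_t$ and $\|W-Y_t\|\le2$, the lower curvature contributes at most $2\rho r[(1-\theta_t)\theta_t^2+\theta_t]\le3\rho r\theta_t$. Hence
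\[
F(W_t)\le(1-\theta_t)F(W_{t-1})+\theta_tF(W)+\theta_t\langle\nabla F(Y_t),Z_t-W\rangle+3\rho r\theta_t+8Lr\theta_t^2v_t^2 .
\]
Let $A_t=\frac{t(t+1)}{T(T+1)}$. Then $A_t\theta_t=a_t$, $A_t(1-\theta_t)=A_{t-1}$ and $A_t\theta_t^2\le4/T^2$. Multiplying by $A_t$, summing, and using \eqref{pay}, we get
\[
F(W_T)-F(W)\le\sum_ta_t\langle\nabla F(Y_t),Z_t-W\rangle+3\rho r+\sum_tb_t+2\mu .
\]
Given the past and $\bar G_t$, the direction $Z_t$ is fixed and $\bar G_t'$ has mean $\nabla F(Y_t)$. Taking expectations and using \eqref{regret} finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:noise}}]
Note that $a_t\le2/T$. Under \eqref{cov}, $\E\sum_tD_tD_t^T\preceq\frac8{TB}VV^T$. Monotonicity and concavity of $h$ give $\E\|\cD_T\|_*\le\sigma\sqrt{8/(TB)}$.

In general, \eqref{h2} gives
\begin{equation}\label{qsum}
\|\cD_T\|_*^q\le\sum_t\|D_t\|_*^q .
\end{equation}
Assumption \ref{asp}(c) gives $\E\|D_t\|_*^2\le16\sigma_0^2/(T^2B)$. By Jensen's inequality, $\E\|\cD_T\|_*\le4\sigma_0T^{-1/p}/\sqrt B$.
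\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:up}}]
Define the slope of $f$ at radius $r$ by
\[
s(X,r):=\frac1r\Big[f(X)-\min_{\|Y-X\|\le r}f(Y)\Big].
\]
Smoothness gives $\|\nabla f(X)\|_*\le s(X,r)+Lr/2$. Put $e_k:=3\rho r_k+\delta_k$. By \eqref{step}, an $(r_k,\delta_k)$-step from $X$ satisfies
\begin{equation}\label{slope}
s(X,r_k)\le\frac{f(X)-\E f(X^+)}{r_k}+e_k .
\end{equation}
Let $X^{(0)}$ be the point reached after the first $I$ steps, and let $X^{(k)}$ be the point after round $k$ of the loop. Averaging \eqref{slope} over $N$ successive steps gives
\[
\E s(X^{(0)},r_0)\le\frac\Delta{Nr_0}+e_0=\delta+e_0.
\]

Now let $k\ge1$. The ball of radius $r_k$ about $X^+$ lies in the ball of radius $r_{k-1}=2r_k$ about $X$. Hence
\[
s(X^+,r_k)\le\frac{f(X^+)-f(X)}{r_k}+2s(X,r_{k-1}).
\]
When we take expectations and add \eqref{slope}, the function values cancel:
\[
\tfrac12s(X,r_k)+\tfrac12\E s(X^+,r_k)\le s(X,r_{k-1})+\tfrac12e_k .
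\]
The left side is the expected slope after the coin toss. Thus $\E s(X^{(k)},r_k)\le\E s(X^{(k-1)},r_{k-1})+e_k/2$. Since $\sum_{k=0}^\ell\delta_k\le3\delta$ and $Lr_\ell\le\delta$,
\[
\E\|\nabla f(\hat X)\|_*\le\delta+3\delta+\tfrac92\rho r_0+\tfrac12\delta .
\]
If $N\ge N_*$, then $\rho r_0\le\delta$, and the right side is at most $9\delta=\eps$.

It remains to count samples for $N=N_*$. In this case $Lr_0/\delta\in[\frac{81}{82}\kappa,\kappa]$, so $0\le\ell\le1+\log_2\kappa$. For $k\le\ell$ we have $Lr_k\ge\delta/2$ and $\delta(k+1)^{-2}\le\delta_k\le2\delta$. So the iteration count in \eqref{par} satisfies
\[
T_k=\cO\Big(\big[\kappa\,2^{-k}(k+1)^2\big]^{\frac p{p+2}}\Big).
\]
As $\frac p{p+2}\ge\frac12$, the number of query points is at most $NT_0+\sum_kT_k=\cO(N\kappa^{p/(p+2)})$. Up to a constant factor, the number of samples is at most this quantity plus
\[
N\sigma(T_0)^2\delta_0^{-2}+\sum_{k=1}^\ell\sigma(T_k)^2\delta_k^{-2}.
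\]
Using $\sigma(T)\le\sigma$, $\delta_0\ge\delta$ and $\delta_k\ge\delta/(\ell+1)$, we bound this by $\sigma^2\delta^{-2}[N+(\ell+1)^3]$. This gives \eqref{new1}. Using $\sigma(T)^2\le\sigma_0^2T^{1-2/p}$ instead, we bound it by
\[
\cO\Big(\sigma_0^2\delta^{-2}\kappa^{\frac{p-2}{p+2}}\Big[N+\sum_{k\ge1}2^{-k\frac{p-2}{p+2}}(k+1)^6\Big]\Big).
\]
The series converges for $p>2$, which gives \eqref{new2}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor}}]
Let $K_0=\max\{1,\lceil\sigma_0^2/\eps^2\rceil\}$, which is dominated by both sample bounds. In (a) and (b) it suffices to reach $\cO(\eps^2)$, since $\eps$ can be divided by a constant.

(a) Run Algorithm \ref{alg:main} twice independently, and let $g_1,g_2$ be the gradient norms at the outputs. Estimate each gradient with $K_0$ fresh samples, and return the point whose estimate has the smaller norm. Its gradient norm is at most $\min\{g_1,g_2\}$ plus the norms of the two estimation errors. Since $\E\min\{g_1,g_2\}^2\le\E g_1\,\E g_2\le\eps^2$, its second moment is at most $9\eps^2$.

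(b) Let $K(N)$ be the maximal number of samples that Algorithm \ref{alg:main} uses with input $N$. It can be computed without $\rho$. For $i=0,1,\dots$, run the algorithm from $X_0$ with the largest admissible $N$ such that $K(N)\le2^iK_0$, skipping $i$ if there is none. Estimate the gradient at the output with $2^iK_0$ fresh samples, and stop if the estimate has norm at most $8\eps$.

Once $2^iK_0\ge K(N_*)$, the chosen $N$ is at least $N_*$. The estimate then has expected norm at most $2\eps$, so the attempt stops with probability at least $3/4$. The expected cost is therefore $\cO(K_0+K(N_*))$. If $E_i$ are the estimation errors, the final gradient norm is at most $8\eps+(\sum_i\|E_i\|_*^2)^{1/2}$. Since $\sum_i\E\|E_i\|_*^2\le2\eps^2$, its second moment is at most $100\eps^2$.

(c) Take $B=1$. The concatenation $[D_1,\dots,D_T]$ has rank at most $m$. H\"older's inequality and \eqref{qsum} with exponent $\gamma$ give
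\[
\E\|\cD_T\|_{S_1}\le m^{1-1/\gamma}\Big(\sum_t\E\|D_t\|_{S_\gamma}^\gamma\Big)^{1/\gamma}\le4\sigma_1(m/T)^{1-1/\gamma}.
\]
By Lemma \ref{lem:ball}, \eqref{step} holds once $T_k$ is also at least $m(48\sigma_1/\delta_k)^{\gamma/(\gamma-1)}$. The error analysis of Theorem \ref{thm:up} is unchanged. Summing the new $T_k$, with $\delta_0\ge\delta$ and $\delta_k\ge\delta/(\ell+1)$, gives the claim.
\end{proof}

\subsection{Proof of the lower bounds in Section \ref{sec:low}}\label{pf:low}

We first build a function whose coordinates must be discovered in order. It consists of $N$ convex segments of length $T$, joined by slightly nonconvex gates. We then hide these coordinates in a matrix. In this subsection, $C\ge1$ denotes constants that depend only on $p$.

Fix integers $N,T\ge1$, with $N=1$ if $p=\infty$, and let $d=N(T+1)$. Write $z\in\R^d$ as $z=(x_1,u_1,\dots,x_N,u_N)$, in this order, with $x_j\in\R^T$ and $u_j\in\R$. Define
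\[
|z|_s:=\big\|(x_1,\dots,x_N,\|u\|_2)\big\|_s,\qquad \chi(t):=\int_0^t\min\{1,\tau_+\}\,d\tau .
\]

\begin{lemma}\label{lem:chain}
There is a $C^1$ function $F:\R^d\to\R$, convex if $N=1$, such that for every $\zeta\in(0,\frac1{4T}]$:
\begin{enumerate}[leftmargin=1.1cm]
\item[\rm(F1)] $F(0)-\inf F\le CN$ and $-CT^{-2/p}|z'-z|_p^2\le R_F(z',z)\le CT|z'-z|_p^2$.
\item[\rm(F2)] $|\partial_kF(z)|\le C$ and $z_k\partial_kF(z)\ge-C$ for all $k,z$.
\item[\rm(F3)] If $|z_i|<\zeta$ for all $i\ge k$, then $F(z)=F(z_1,\dots,z_k,0,\dots,0)$.
\item[\rm(F4)] If $|z_d|<\zeta$, then $|\nabla F(z)|_q\ge\frac12T^{-1/p}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{An ordered smooth maximum.} Define $\phi$ by $\phi(0)=0$ and $\phi'(t)=(1-e^{1-2Tt})_+$. It is convex and vanishes for $t\le\frac1{2T}$. Moreover, $t-\frac1T\le\phi(t)\le t_+$, and the one-sided derivatives of $\phi'$ are at most $2T(1-\phi')$. For $c\in\R^{T+1}$, set
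\[
s_{T+1}=c_{T+1},\qquad s_i=c_i+\phi(s_{i+1}-c_i)\quad(i=T,\dots,1),\qquad S(c)=s_1 .
\]
Each step is convex and nondecreasing in $(c_i,s_{i+1})$, so $S$ is convex. With $\omega_i=\phi'(s_{i+1}-c_i)$, the gradient $\pi=\nabla S(c)$ is the probability vector with $\pi_i=\omega_1\cdots\omega_{i-1}(1-\omega_i)$ for $i\le T$ and $\pi_{T+1}=\omega_1\cdots\omega_T$. We need four facts.
\begin{enumerate}[leftmargin=1.1cm]
\item[(S1)] $\max c-1\le S(c)\le\max c$. This follows from $\max\{c_i,s_{i+1}-\frac1T\}\le s_i\le\max\{c_i,s_{i+1}\}$.
\item[(S2)] $R_S(c+e,c)\le4T\|e\|_\infty^2$. Along a line with direction $e$, we have $|\dot s_{i+1}-e_i|\le2\|e\|_\infty$. So $\ddot s_i\le8T(1-\omega_i)\|e\|_\infty^2+\omega_i\ddot s_{i+1}$ almost everywhere, and induction gives $\ddot s_1\le8T\|e\|_\infty^2$.
\item[(S3)] If $i\le T$ and $c_k\le c_i+\frac1{2T}$ for all $k>i$, then $s_i=c_i$ and $\omega_i=0$. This holds because $s_{i+1}\le\max_{k>i}c_k$. In particular, $\pi_{T+1}>0$ forces $\max c=c_{T+1}$.
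\item[(S4)] $\pi_i(\max c-c_i)\le1$. Indeed, raising $c_i$ to $\max c$ increases $S$ by at least the left side, by convexity, and by at most $1$, by (S1).
\end{enumerate}

\emph{The function.} Fix smooth nondecreasing functions $\Psi$ and $\Theta$ as follows. We take $\Psi=-2$ on $(-\infty,1]$ and $\Psi=3$ on $[3,\infty)$. We take $\Theta=0$ on $(-\infty,\frac12]$, $\Theta$ constant on $[4,\infty)$, and $\Theta'\ge2\Psi'+1$ on $[1,3]$. Put $y_j=T^{-1/p}u_j$ and $y_0=3$, and define
\[
g_j=\Psi(y_{j-1})+S(-x_j,-y_j),\qquad F=\chi(\|g_+\|_p)+\sum_{j=1}^{N-1}\Big[\chi\big(1+\Psi(y_{j+1})-y_j\big)-\Theta(y_j)\Big].
\]
For $N=1$, $F=\chi(3+S(-x_1,-y_1))$ is convex. The outer function can be written as
\[
\Phi(g):=\chi(\|g_+\|_p)=\max\big\{\langle w,g\rangle-\tfrac12\|w\|_q^2:\ w\ge0,\ \|w\|_q\le1\big\}.
\]
For $p<\infty$, $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex in $\ell_q$ \cite{bcl}. Hence $\Phi$ is $C^1$ and $0\le R_\Phi(g',g)\le C\|g'-g\|_p^2$. For $p=\infty$ we have $N=1$ and $\Phi=\chi$, so the same holds. The gradient $w=\nabla\Phi(g)$ satisfies $w\ge0$, $\|w\|_q=\min\{1,\|g_+\|_p\}$, and $w_j=0$ when $g_j\le0$.

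Let $\pi_j=\nabla S(-x_j,-y_j)$. Let $\eta_j=\chi'(1+\Psi(y_{j+1})-y_j)\in[0,1]$ for $1\le j<N$, and $\eta_0=0$. Then
\begin{equation}\label{partials}
\begin{aligned}
\partial F/\partial x_{j,i}&=-w_j\pi_{j,i},\\
\partial F/\partial y_j&=-w_j\pi_{j,T+1}-\eta_j-\big[\Theta'(y_j)-(w_{j+1}+\eta_{j-1})\Psi'(y_j)\big]\qquad(j<N),\\
\partial F/\partial y_N&=-w_N\pi_{N,T+1}+\eta_{N-1}\Psi'(y_N).
\end{aligned}
\end{equation}
The bracket is always nonnegative, and it is at least $1$ when $y_j\in[1,3]$.

\emph{(F1).} We have $F(0)=5/2$ and $F\ge-CN$. Let $e_j=\|(x_j'-x_j,y_j'-y_j)\|_\infty$. Then
\[
\|e\|_p\le|z'-z|_p,\qquad \|y'-y\|_2\le T^{-1/p}|z'-z|_p,\qquad \|g'-g\|_p\le C|z'-z|_p .
\]
The remainder of $\Phi\circ g$ equals $R_\Phi(g',g)+\sum_jw_jR_{g_j}(z',z)$. The first term lies in $[0,C|z'-z|_p^2]$. By (S2), the contribution of $S$ to the second is nonnegative and at most $4T\sum_jw_je_j^2\le4T\|e\|_p^2$. The contribution of $\Psi$, and the remainder of the sum in $F$, are at most $C\|y'-y\|_2^2$ in absolute value. This proves (F1).

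\emph{(F2).} Boundedness follows from \eqref{partials}. Note that $u_j\,\partial F/\partial u_j=y_j\,\partial F/\partial y_j$. If $w_j>0$, then $S(-x_j,-y_j)>-3$. So (S1) and (S4) give $\pi_{j,i}\,t\le4$, where $t$ is the $i$th entry of $(x_j,y_j)$. Next, $y_j\eta_j\le4$, because $\eta_j=0$ for $y_j\ge4$. The other terms in \eqref{partials} are bounded and vanish for $|y_j|>4$.

\emph{(F3).} Suppose that coordinate $k$ belongs to $(x_j,u_j)$, and let the later coordinates vary in $(-\zeta,\zeta)$. By (S3), $S(-x_j,-y_j)$ does not change. For $i\ge j$, we have $\Psi(y_i)=-2$, and the $i$th summand of $F$ is zero. For $i>j$, we have $g_i<0$. Hence $F$ does not change.

\emph{(F4).} Suppose that $|z_d|<\zeta$ and $|\nabla F|_q<\frac12T^{-1/p}$. Then $|\partial F/\partial y_j|<\frac12$ for all $j$. By \eqref{partials}, $w_j\pi_{j,T+1}<\frac12$ for all $j$. For $j<N$ we also get $y_j\notin[1,3]$ and $\eta_j<\frac12$, that is, $y_j>\Psi(y_{j+1})+\frac12$. Since $|y_N|<1$, there is an index $j_*\in\{1,\dots,N\}$ such that
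\[
y_j\ge3\quad(j<j_*),\qquad -2<y_j<1\quad(j\ge j_*).
\]
By (S1), $g_{j_*}\ge3-y_{j_*}-1\ge1$, so $\|w\|_q=1$.

For $j\ne j_*$, we have $\Psi(y_{j-1})-y_j\le0$. If $\pi_{j,T+1}>0$, then (S3) and (S1) give $g_j\le0$, so $w_j=0$. Thus $w_j\pi_{j,T+1}=0$ for all $j\ne j_*$. Since $\|\cdot\|_q\ge T^{-1/p}\|\cdot\|_1$ on $\R^T$,
\[
|\nabla F|_q\ge T^{-1/p}\big\|\big(w_j-w_j\pi_{j,T+1}\big)_j\big\|_q\ge T^{-1/p}\big(1-\tfrac12\big),
\]
which is a contradiction.
\end{proof}

The next lemma uses the random embedding and Bernoulli masking of \cite{acd,cdhs20}. To handle unbounded queries without creating negative curvature, we take a smooth maximum with a convex function.

\begin{lemma}\label{lem:lift}
Let $P\in(0,1]$ and $m=NT+1$. If $p=2$, we may also take $m=1$. For some $n$, there is a random instance $(f,G)$ on $\R^{m\times n}$ such that:
\begin{enumerate}[leftmargin=.9cm]
\item[(i)] Assumption \ref{asp}(a,b) holds with $X_0=0$, $\Delta=CN$, $L=CT$ and $\rho=CT^{-2/p}$, and $f$ is convex if $N=1$.
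\item[(ii)] $G$ is unbiased, is exact if $P=1$, and satisfies \eqref{cov} with $\sigma=C/\sqrt P$ and some $V=V(X)$.
\item[(iii)] Every algorithm with $K\le d/(4P)$ calls has $\E\|\nabla f(\hat X)\|_{S_q}\ge T^{-1/p}/16$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Embedding.} Assign a row $i(k)$ to each coordinate $k$. Each entry of $x_1,\dots,x_N$ gets its own row, and $u_1,\dots,u_N$ share the last row. For the variant $m=1$, all coordinates share one row. Let $n=dn_0$, and split the columns into $d$ groups of size $n_0$. Let $v_k\in\R^n$ have independent uniform entries $\pm n_0^{-1/2}$ on the $k$th group and zeros elsewhere, independently over $k$.

Put $E_k=e_{i(k)}v_k^T$ and $z(X)=(\langle E_k,X\rangle)_k$. The $E_k$ are orthonormal, and $\sum_kg_kE_k$ has orthogonal rows. So its $S_s$-norm is $|g|_s$ for $s\in\{p,q\}$. By duality, $|z(X)|_s\le\|X\|_{S_s}$ for these $s$.

\emph{The objective.} Choose $\Lambda\ge4$ with $\|\nabla F\|_2\le\Lambda/2$. We will choose $r$ large, then $\zeta$ small, and then $n_0$ large. With $\hat F=F\circ z$, define
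\[
Q(X)=F(0)+\Lambda r\big[\chi(\|X\|_F/r)-1\big],\qquad f=\hat F+\Lambda r\,\chi\Big(\frac{Q-\hat F}{\Lambda r}\Big).
\]
Then $\nabla Q(X)=\Lambda X/\max\{r,\|X\|_F\}$, and $\nabla f=(1-\lambda)\nabla\hat F+\lambda\nabla Q$ with $\lambda=\chi'(\frac{Q-\hat F}{\Lambda r})\in[0,1]$. Since $|\hat F(X)-F(0)|\le\frac\Lambda2\|X\|_F$, we have $\lambda=0$ for $\|X\|_F\le r$ and $\lambda=1$ for $\|X\|_F\ge5r$. Also $f(0)=F(0)$ and $f\ge\hat F$, which bounds the gap.

Both $Q$ and $\chi$ are convex, with $\frac\Lambda r$-Lipschitz and $1$-Lipschitz gradients respectively, and $Q-\hat F$ is $\frac32\Lambda$-Lipschitz. Therefore
\[
0\le R_f(Y,X)-(1-\lambda(X))R_{\hat F}(Y,X)\le\frac{2\Lambda}r\|Y-X\|_F^2\le\|Y-X\|_{S_p}^2
\]
for $r\ge2\Lambda m$. With (F1), this gives the lower curvature bound, convexity for $N=1$, and $|R_f(Y,X)|\le CT\|Y-X\|_{S_p}^2$. Applying \eqref{three} with $\|D\|_{S_p}=\|Y-X\|_{S_p}$ shows that $\nabla f$ is $6CT$-Lipschitz. This proves (i).

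We claim that, for large $r$,
\begin{equation}\label{big}
\|X\|_F\ge5r\ \text{ or }\ |z_d(X)|<\zeta\quad\Longrightarrow\quad\|\nabla f(X)\|_{S_q}\ge T^{-1/p}/8 .
\end{equation}
If $\lambda\ge\frac12$, then $\|\nabla Q\|_F=\Lambda$, so $\|\nabla f\|_{S_q}\ge\|\nabla f\|_F\ge\Lambda/2-\Lambda/4\ge1$. Otherwise $|z_d(X)|<\zeta$, and $z(\nabla f(X))=(1-\lambda)\nabla F+\tau z(X)$ with $0\le\tau\le\Lambda/r$. By (F2), the square of its $k$th entry is at least $\frac14(\partial_kF)^2-2C\Lambda/r$. Hence $\|\nabla f\|_{S_q}\ge\frac12|\nabla F|_q-d\sqrt{2C\Lambda/r}$, and (F4) gives \eqref{big}.

\emph{The oracle.} For $k\ge0$, define $f^{(k)}$ like $f$, but with all coordinates of $z(X)$ after the $k$th set to zero. It depends only on $v_1,\dots,v_k$, and $\nabla f^{(k)}=\nabla Q$ when $\|X\|_F\ge5r$. Let $k=k(X)$ be the largest index with $|z_k(X)|\ge\zeta$, or $0$ if there is none. For $\xi\sim\mathrm{Bernoulli}(P)$, set
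\[
G(X;\xi)=\nabla f^{(k)}(X)+\frac\xi P\,E(X),\qquad E(X):=\nabla f^{(k+1)}(X)-\nabla f^{(k)}(X).
\]
By (F3), $f=f^{(k+1)}$ near $X$, so $G$ is unbiased. Its covariance is $\frac{1-P}PE(X)E(X)^T$.

If $k=d$, then $E(X)=0$. Otherwise the two truncations of $z(X)$ differ by less than $\zeta$ in one coordinate. Since $F$, $\nabla F$ and $\chi'$ are Lipschitz, $E(X)$ equals a multiple of $E_{k+1}$, of size at most $C$ by (F2), plus a term that tends to $0$ in $S_q$ as $\zeta\to0$. This convergence is uniform in $X$, $n_0$ and the $v_i$. For small $\zeta$ we get $\|E(X)\|_{S_q}\le C+1$, which proves (ii).

\emph{Limited progress.} Let $X_1,\dots,X_K$ be the queries, $X_{K+1}=\hat X$, and $\nu_t=\xi_1+\dots+\xi_{t-1}$. Consider a modified run in which $k(X_t)$ is computed using only the indices up to $\nu_t$. The $t$th answer then depends only on the $v_i$ with $i\le\nu_{t+1}$. So, given the seed of the algorithm and all the $\xi_t$, the point $X_t$ is independent of $v_k$ for $k>\nu_t$. For such $k$, Chebyshev's inequality gives
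\[
\Pr\big(\|X_t\|_F<5r,\ |z_k(X_t)|\ge\zeta\big)\le\frac{25r^2}{n_0\zeta^2}.
\]
For large $n_0$, the probability that this happens for some $t\le K+1$ and $k>\nu_t$ is at most $1/4$. If it never happens, every modified answer equals the true answer, and the two runs coincide. Markov's inequality gives $\Pr(\nu_{K+1}\ge d)\le KP/d\le1/4$. Hence \eqref{big} applies to the true output with probability at least $1/2$, which proves (iii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:low}}]
Let $C$ be the constant of Lemma \ref{lem:lift}, put $C'=(32C)^2$, and suppose that $\eps^2\le L\Delta/C'$. Replace $f$ by $af(\cdot/b)$, where $a=\Delta/(CN)$ and $a/b=32\eps T^{1/p}$, and rescale $G$ accordingly. The gap is then at most $\Delta$, and the bound in (iii) becomes $2\eps$. The Lipschitz constant, lower curvature and squared noise level become
\[
\frac{C'N\eps^2}\Delta\,T^{1+2/p},\qquad\frac{C'N\eps^2}\Delta,\qquad\frac{C'\eps^2T^{2/p}}P .
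\]
The second can be replaced by $0$ if $N=1$, and the third by $0$ if $P=1$. Choose
\[
N=\max\Big\{1,\Big\lfloor\frac{\rho\Delta}{C'\eps^2}\Big\rfloor\Big\},\qquad T=\Big\lfloor\Big(\frac{L\Delta}{C'N\eps^2}\Big)^{\frac p{p+2}}\Big\rfloor,\qquad P=\min\Big\{1,\frac{C'\eps^2T^{2/p}}{\sigma^2}\Big\},
\]
except that $N=1$ when $p=\infty$, and $P=1$ when $\sigma=0$. Then $T\ge1$, and the instance has the required parameters. Every algorithm with at most
\[
\frac d{4P}\ge\frac14\max\Big\{NT,\ \frac{\sigma^2}{C'\eps^2}\,NT^{1-2/p}\Big\}
\]
calls has expected gradient norm at least $2\eps$ on some realization of the instance. Up to factors depending only on $p$, the numbers $NT$ and $NT^{1-2/p}$ equal $\frac{\bar\rho\Delta}{\eps^2}\kappa^{\frac p{p+2}}$ and $\frac{\bar\rho\Delta}{\eps^2}\kappa^{\frac{p-2}{p+2}}$. This includes $p=\infty$, where both expressions equal $L\Delta/\eps^2$. Together with Remark \ref{rem:noise}, this proves (b).

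For (a), the first term comes from the same instance with $P=1$. For the second term, use the construction for $p=2$ with $m=1$. All Schatten norms agree on row vectors, so this instance is admissible for every $p$. Its covariance is a scalar bounded by $\sigma^2$, so \eqref{cov} holds with $V=\sigma$. Using whichever instance gives the larger term, and decreasing $c_p$, proves (a).
\end{proof}

\subsection{Proof of the result in Section \ref{sec:multi}}\label{pf:multi}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:multi}}]
The map $(A_j)_j\mapsto\|(h_j(A_j))_j\|_\beta^2$ is monotone and concave. Indeed, each $h_j^2$ has these properties, and so does $(\sum_jt_j^{\beta/2})^{2/\beta}$ on $\R_+^J$. Under \eqref{covm}, Jensen's inequality therefore gives both the bound in Assumption \ref{asp}(c) with $\sigma_0=\sigma$ and $\E\|\cD_T\|_*\le\sigma\sqrt{8/(TB)}$.

Inequality \eqref{qsum} follows from \eqref{h2} with $s=q$ in each block and the triangle inequality in $\ell_{\beta/q}$. Thus Lemma \ref{lem:noise} holds for mixed norms. The proofs of Lemma \ref{lem:ball}, Theorem \ref{thm:up} and Corollary \ref{cor}(a,b) use the geometry only through that lemma, norm duality, and (P1)--(P3). The last three properties hold by Lemma \ref{lem:or2}.
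\end{proof}

\appendix
\section{Related works}\label{apx}

The covariance condition \eqref{cov} appears in \cite{asgo}, and a weighted Euclidean variant is used in \cite{kb}. Tao, Yu and Zhang \cite{tyz} show that \eqref{old} is tight for signSGD and Muon. H\"ubler, Pethick and Sra \cite{hps} and Zhang and Lin \cite{zl} determine the optimal complexity under nuclear-norm moment bounds. These results use a single curvature constant, so they are consistent with ours at $\rho=L$.

In Euclidean space, Allen-Zhu \cite{az} showed that the $\eps^{-4}$ term scales with the lower curvature, up to logarithms. The deterministic rate $\sqrt{L\rho}\,\Delta/\eps^2$ is due, up to logarithms, to Carmon, Duchi, Hinder and Sidford \cite{cdhs18}; see \cite{zg} for lower bounds. For convex objectives, a noise term with a cubed logarithm appears in \cite{fssssw}. Our shrinking balls play the role of the recursive regularization in \cite{az,fssssw}, and ball minimization as a primitive was developed in \cite{ball}. Small gradients of convex functions in $\ell_p$-norms, with exact oracles, are studied in \cite{dg,psm}.

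The closest algorithms are those of Jiang et al.\ \cite{jmmm} and Kovalev \cite{kov}. Jiang et al.\ introduced the augmented nuclear-norm potential and its stability property, which is the case $q=1$ of \eqref{h1}. Kovalev accelerated their method by accumulating gradient differences. His result is for convex functions that are smooth in one fixed weighted Euclidean norm, a stronger requirement than spectral-norm smoothness. Algorithm \ref{alg:ball} also draws on optimistic updates \cite{unix,rs} and on acceleration in uniformly convex norms \cite{nn}. Property (P2) is an inequality of the Burkholder type used in \cite{frs}. The two-level potential \eqref{U2} is modeled on the direction--magnitude reduction of \cite{co}.

The lower bounds use the zero-chain framework of \cite{acd,cdhs20}, and the second term of Theorem \ref{thm:low}(a) is essentially the bound of \cite{acd} with smoothness $\rho$. The use of smoothed maxima for the convex segments follows Guzm\'an and Nemirovski \cite{gn}. The new step is to couple many such segments in $\ell_p$ through Euclidean gates. This keeps both curvature constants independent of the number of segments and produces the exponents $\frac p{p+2}$ and $\frac{p-2}{p+2}$ for nonconvex problems.

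\end{document}
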